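\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1, #2\right\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\covar}{\boldsymbol{\Sigma}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mn}{\mathbf{N}}
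\newcommand{\mr}{\mathbf{R}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\alla}{\mathcal{A}}

\title{Robust Sub-Gaussian Principal Component Analysis via Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jambulapati, Li, and Tian gave two algorithms that find an approximate top eigenvector of a sub-Gaussian covariance from $\eps$-corrupted samples. One has error $O(\eps\log\eps^{-1})$ and takes polynomial time. The other has larger error and takes nearly-linear time when the spectrum has a gap. We derive both guarantees from one short argument, which also gives the later strengthening by Diakonikolas, Kane, Pensia, and Pittas: error $O(\eps\log\eps^{-1})$ in time $\tO(nd/\eps^2)$, with no gap. The algorithm repeatedly runs the power method, charges each sample its squared projection on the result, and deletes a sample once its total charge exceeds a fixed budget. Two counting arguments replace the usual analysis of filtering, and no semidefinite program is solved. A separate section gives a one-page proof of the Schatten packing theorem behind the original fast algorithm.
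\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper gives simpler proofs for the two problems solved by Jambulapati, Li, and Tian \cite{JLT20}. The first problem is our main subject.

\textbf{Problem 1: Robust sub-Gaussian principal component analysis.} We receive $n$ samples from a sub-Gaussian distribution on $\R^d$ with unknown covariance $\covar$, after an adversary has overwritten $\eps n$ of them. We must find a unit vector $u$ for which $u^\top\covar u$ is close to the top eigenvalue $\norm{\covar}_\infty$. Call $1 - u^\top\covar u/\norm{\covar}_\infty$ the \emph{error} of $u$. For failure probability $\delta$ and $n = \Omega\big(\frac{d + \log\delta^{-1}}{(\eps\log\eps^{-1})^2}\big)$, Theorems 1 and 2 of \cite{JLT20} respectively provide algorithms with
\begin{align}
&\text{error } O(\eps\log\eps^{-1}) &&\text{in time } O\Par{\tfrac{nd^2}{\eps}\log\tfrac{n}{\delta\eps}\log\tfrac{n}{\delta}}, \label{eq:jlt1}\\
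&\text{error } O\big(\sqrt{\eps\log\eps^{-1}\log d}\big) &&\text{in time } \tO\Par{\tfrac{nd}{\eps^{4.5}} + \tfrac{ndk}{\eps^{1.5}}}. \label{eq:jlt2}
\end{align}
Here $k$ counts the eigenvalues of $\covar$ that are within the allowed error of the largest.\footnote{We let $\tO$ hide polylogarithmic factors in $nd/(\eps\delta)$. The sketches in \cite{JLT20} are stated with inverse-polynomial failure probability, so \eqref{eq:jlt2} is to be read in the same way.}

\textbf{Problem 2: Width-independent Schatten packing.} For positive semidefinite $d \times d$ matrices $\ma_1, \ldots, \ma_n$, the task is to approximate
\begin{equation}\label{eq:packing}
\mathrm{OPT} := \min_{x \in \Delta^n}\norm{\alla(x)}_p, \qquad \alla(x) := \sum_{i \in [n]} x_i\ma_i,
\end{equation}
in a number of iterations that does not depend on the norms of the $\ma_i$. Theorem 3 of \cite{JLT20} does this, and a box-constrained extension of it underlies \eqref{eq:jlt2}. Our solution of Problem 1 does not use Problem 2.

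\subsection{Previous work}

\textbf{Robust PCA.} Xu, Caramanis, and Mannor \cite{XCM13} already alternate between PCA and the removal of samples, and keep the candidate with the best trimmed variance. Our algorithm has the same outline. Near-optimal error was reached in \cite{JLT20, KSKO20} by filtering. The proof of \eqref{eq:jlt1} shows inductively that, until a stopping test is passed, each filtering step takes more weight from outliers than from inliers. The proof of \eqref{eq:jlt2} is separate. It combines a packing solver, a block power method, and a geometric argument that uses the gap.

The closest work is that of Diakonikolas, Kane, Pensia, and Pittas \cite{DKPP23}, who first obtained error $O(\eps\log\eps^{-1})$ in time $\tO(nd/\eps^2)$; see \cite{JKLPPT24} for an extension to several components. We take two ideas from \cite{DKPP23} and its precursor \cite{DKPP22}: score the samples along a matrix power applied to a fresh Gaussian vector, and measure progress by a Schatten norm. Their proof also uses an inner filtering loop with random thresholds, a martingale to control the lost inliers, a certificate lemma for a strengthened stopping condition, and stages in which the exponent doubles. We need none of these four.

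\textbf{Accumulated scores.} Our deletion rule has relatives elsewhere. Young \cite{You01} drops a covering constraint once it has been covered enough, and Byzantine SGD \cite{AAL18} discards a worker when its running totals cross a threshold. In the regret view of soft filtering \cite{HLZ20}, weights decay with accumulated scores. We evaluate each direction on the samples that remain \emph{after} it has been charged, in the spirit of the be-the-leader argument \cite{KV05}. Adil and Saranurak \cite{AS24} show that the power method needs few restarts under oblivious rank-one deletions. Section~\ref{sec:fast} proves a bound of this kind for adaptive deletions from a fixed list.

\textbf{Multiplicative updates for packing.} The iteration in Section~\ref{sec:packing} is not new. For diagonal matrices it is Arimoto's algorithm \cite{Ari76}. When all $\norm{\ma_i}_p = 1$, problem \eqref{eq:packing} computes a Petz--R\'enyi capacity \cite{LC26}, and Chu and Li \cite{CL26} recently gave a mirror descent framework that covers the iteration for non-commuting matrices. We give a direct proof that allows arbitrary widths and inexact gradients, as the theorem of \cite{JLT20} requires.

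\subsection{Our results}

\textbf{Robust sub-Gaussian principal component analysis.} The next two theorems concern the same algorithm and differ only in its number of rounds $T$. In both, we work under Assumption~\ref{assume:corruption} below with $\delta \in (0, 1)$ and
\begin{equation}\label{eq:n}
n \ge \frac{d + \log\delta^{-1}}{(\eps\log\eps^{-1})^2},
\end{equation}
and $C$ is an absolute multiple of the sub-Gaussian parameter $c$.

\begin{theorem}\label{thm:poly}
For a suitable $T = O(d + \log\delta^{-1})$, with probability at least $1 - \delta$, Algorithm~\ref{alg:budget} returns a unit vector $u$ with $u^\top\covar u > (1 - C\eps\log\eps^{-1})\norm{\covar}_\infty$. Its running time is $O\big(\frac{nd\log n}{\eps}(d + \log\delta^{-1})\big)$.
\end{theorem}

\begin{theorem}\label{thm:main}
The same guarantee holds for a suitable $T = O(\eps^{-1}\log^3 n + \log\delta^{-1})$. The running time is then
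\[O\Par{\frac{nd\log^4 n}{\eps^2} + \frac{nd\log n\log\delta^{-1}}{\eps}}.\]
\end{theorem}

Theorem~\ref{thm:poly} implies \eqref{eq:jlt1}. Theorem~\ref{thm:main} implies \eqref{eq:jlt2} for every $k$, since $\eps\log\eps^{-1} \le 1/e < \log d$ when $d \ge 2$, and $d = 1$ is trivial. Up to logarithms, the bounds of Theorem~\ref{thm:main} are those of \cite{DKPP23}. Our contribution is the algorithm and its proof.

The proof rests on three observations. Few inliers can exhaust their budgets. The outliers can spend only a small total before they are deleted, so in a typical round the surviving ones add little variance along that round's direction. Finally, deletions can spoil that direction in only a few rounds, because each such round reduces a norm of the empirical covariance. The trace norm gives Theorem~\ref{thm:poly}, and a high Schatten norm gives Theorem~\ref{thm:main}. The only outside tools are textbook inequalities, including the concentration of a sample covariance.

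\textbf{Width-independent Schatten packing.} After rescaling $\eps$, the following gives Theorem 3 of \cite{JLT20}. The case $p = 1$ is trivial, since the objective is then linear.

\begin{theorem}\label{thm:packing}
For real $p > 1$ and $\eps \in (0, \frac12]$, Algorithm~\ref{alg:packing} finds $x \in \Delta^n$ with $\norm{\alla(x)}_p \le e^{4\eps}\,\mathrm{OPT}$ in $T = O(\frac{p}{\eps}\log\frac{nd}{\eps})$ iterations. If $p$ is odd and the $\ma_i$ have $\nnz$ nonzero entries in total, each iteration can be run in time $O(\nnz\cdot\frac{p}{\eps^2}\log\frac{nT}{\delta})$, with overall failure probability at most $\delta$.
\end{theorem}

\section{Preliminaries}
\label{sec:prelims}

\textbf{General notation.} We write $[n] = \{1, \ldots, n\}$ and $\Delta^n$ for the probability simplex. Logarithms are natural. Running times count operations on real numbers, including Gaussian draws.

\textbf{Matrices.} For symmetric matrices, $\preceq$ is the Loewner order, $\inprod{\mm}{\mn} = \Tr(\mm\mn)$, and $\norm{\mm}_p$ is the $\ell_p$ norm of the eigenvalues. If $0 \preceq \mn \preceq \mm$, then $\norm{\mn}_p \le \norm{\mm}_p$ and $\norm{\mm}_\infty \le \norm{\mm}_p \le \Tr\mm$.

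\textbf{Distributions.} The model is that of \cite{JLT20}, where $\eps n$ is likewise taken to be an integer.

\begin{assumption}[Corruption model]\label{assume:corruption}
A distribution on $\R^d$ has mean zero and covariance $\covar \ne 0$, and satisfies $\E\exp\inprod{v}{X} \le \exp(\frac c2 v^\top\covar v)$ for all $v$, where $c \ge 1$. An adversary inspects $n$ independent samples and replaces those indexed by a set $B$ of size $\eps n$, where $0 < \eps \le \frac12$. The result is $X_1, \ldots, X_n$. We call $B$ the outliers and $G := [n] \setminus B$ the inliers.
\end{assumption}

Let $C_0$ be a large absolute multiple of $c$, and put
\[\lam := \norm{\covar}_\infty, \qquad \gamma := C_0\,\eps\log\eps^{-1}, \qquad \mm(S) := \frac1n\sum_{i \in S}X_iX_i^\top.\]
We take $C = 20C_0$. If $\gamma > \frac1{20}$, any unit vector meets the required guarantee, so we assume $\eps \le \gamma \le \frac1{20}$. The distribution enters only through the following standard property, proved in Appendix~\ref{app:concentration}.

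\begin{lemma}\label{lem:stable}
Under Assumption~\ref{assume:corruption} and \eqref{eq:n}, with probability at least $1 - \frac\delta2$,
\begin{equation}\label{eq:stable}
(1 - \gamma)\covar \preceq \mm(S) \preceq (1 + \gamma)\covar \quad\text{for all } S \subseteq G \text{ with } |G \setminus S| \le 2\eps n.
\end{equation}
\end{lemma}

From now on, fix samples satisfying \eqref{eq:stable}. The \emph{trimmed variance} of a direction $u$ is
\[\sigma^2(u) := \min_{S \subseteq [n],\ |S| = (1 - \eps)n} u^\top\mm(S)u.\]
It is computed in time $O(nd)$ by selecting the smallest values of $\inprod{X_i}{u}^2$. The set $G$ is one candidate for $S$, and every candidate misses at most $\eps n$ inliers. Hence \eqref{eq:stable} gives
\begin{equation}\label{eq:trim}
(1 - \gamma)\,u^\top\covar u \le \sigma^2(u) \le (1 + \gamma)\,u^\top\covar u \quad\text{for all } u.
\end{equation}

\section{Robust sub-Gaussian PCA via budgets}
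\label{sec:budgets}

In this section we analyze Algorithm~\ref{alg:budget} and prove Theorem~\ref{thm:poly}.

\begin{algorithm}[ht]
\caption{$\mathsf{BudgetPCA}(\{X_i\}_{i \in [n]}, \eps, \gamma, T)$}\label{alg:budget}
\begin{algorithmic}[1]
\STATE $p \gets$ the least odd integer that is at least $\gamma^{-1}\log(600d)$, and $b \gets 3\gamma T/\eps$
\STATE $S_1 \gets$ the indices of the $(1 - \eps)n$ samples of smallest Euclidean norm
\FOR{$t = 1, \ldots, T$}
\STATE $u_t \gets v_t/\norm{v_t}_2$, where $v_t = \mm(S_t)^{(p - 1)/2}g_t$ for a fresh $g_t \sim \mathcal{N}(0, \id)$
\STATE Charge each $i \in [n]$ the amount $a_{t,i} \gets \inprod{X_i}{u_t}^2/\sigma^2(u_t)$
\STATE $S_{t + 1} \gets \{i \in S_t : a_{1,i} + \cdots + a_{t,i} \le b\}$
\ENDFOR
\RETURN the $u_t$ with the largest $\sigma^2(u_t)$
\end{algorithmic}
\end{algorithm}

If $v_t = 0$, let $u_t$ be any unit vector. If $\sigma^2(u_t) = 0$, read $0/0$ as $0$ and any other ratio as $\infty$. In that case inliers are charged nothing, by \eqref{eq:trim} and \eqref{eq:stable}.

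Write $\mm_t := \mm(S_t)$, so that $\mm_1 \succeq \cdots \succeq \mm_{T + 1}$. Since $|S_1| = |G|$, Line 2 ensures
\begin{equation}\label{eq:start}
\Tr\mm_1 \le \Tr\mm(G) \le (1 + \gamma)\Tr\covar.
\end{equation}

\paragraph{Accounting.} Call round $t$ \emph{quiet} if its direction still has large variance after its deletions:
\[u_t^\top\mm_{t + 1}u_t \ge (1 - 3\gamma)\lam.\]
The next lemma is deterministic and holds however the unit vectors $u_t$ are chosen. After it, we never need to distinguish inliers from outliers again.

\begin{lemma}\label{lem:budget}
\textup{(i)} $\mm_t \succeq (1 - \gamma)\covar$ for all $t \le T + 1$. \textup{(ii)} If at least $T/4$ rounds are quiet, the output $u$ satisfies $u^\top\covar u \ge (1 - 19\gamma)\lam$.
\end{lemma}
\begin{proof}
(i) Let $D$ be any set of $\eps n$ inliers. By \eqref{eq:stable}, $\mm(D) = \mm(G) - \mm(G \setminus D) \preceq 2\gamma\covar$. By \eqref{eq:trim}, the charges to $D$ in one round therefore add up to at most $\frac{2\gamma n}{1 - \gamma} \le 3\gamma n$. Over all rounds they add up to at most $3\gamma nT = |D|\,b$, so some member of $D$ stays within budget. Thus fewer than $\eps n$ inliers exceed the budget. Line 2 removes at most $\eps n$ more, so \eqref{eq:stable} gives $\mm_t \succeq \mm(S_t \cap G) \succeq (1 - \gamma)\covar$.

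(ii) A sample is charged at most $b$ in total over the rounds that it survives. Summing over the outliers,
\[\sum_{t = 1}^T\ \frac1n\sum_{i \in B \cap S_{t + 1}}a_{t,i} \le \eps b = 3\gamma T.\]
So some quiet round $t$ contributes at most $12\gamma$ to the outer sum. For that round, \eqref{eq:stable} and \eqref{eq:trim} give
\[(1 - 3\gamma)\lam \le u_t^\top\mm_{t + 1}u_t \le u_t^\top\mm(G)u_t + 12\gamma\,\sigma^2(u_t) \le (1 + 15\gamma)\,\sigma^2(u_t),\]
where we used $\frac{1 + \gamma}{1 - \gamma} \le 1 + 3\gamma$. To finish, note that $\sigma^2(u_t) \le \sigma^2(u) \le (1 + \gamma)u^\top\covar u$.
\end{proof}

\paragraph{The power method.} It remains to show that many rounds are quiet. Put $L := 2\log(12n)$, and call round $t$ \emph{lucky} if
\begin{equation}\label{eq:lucky}
v_t^\top\mm_tv_t \ge \frac{\Tr\mm_t^p}{100}, \qquad \norm{g_t}_2^2 \le 6d, \qquad \inprod{X_i}{v_t}^2 \le L\,X_i^\top\mm_t^{p - 1}X_i \ \text{ for all } i \in [n].
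\end{equation}
The last condition is used only in Section~\ref{sec:fast}.

\begin{lemma}\label{lem:lucky}
\textup{(i)} With probability at least $1 - e^{-T/18}$, at least $T/3$ rounds are lucky. \textup{(ii)} In a lucky round, $u_t^\top\mm_tu_t \ge (1 - \gamma)\norm{\mm_t}_p$.
\end{lemma}
\begin{proof}
Drop the index $t$, and note that $\mm \ne 0$ by Lemma~\ref{lem:budget}(i).

(i) Given the earlier rounds, each condition in \eqref{eq:lucky} fails with probability at most $\frac16$. For the first, $Z := v^\top\mm v/\Tr\mm^p$ has the form $\sum_j\theta_j\xi_j^2$, with $\theta \in \Delta^d$ and independent standard Gaussians $\xi_j$. Hence
\[\Pr[Z \le \tfrac1{100}] \le \sqrt e\ \E e^{-50Z} = \sqrt e\,\prod_j(1 + 100\theta_j)^{-1/2} \le \sqrt{e/101} < \tfrac16.\]
For the second, use Markov's inequality. For the third, $\inprod{X_i}{v}$ is a centered Gaussian of variance $X_i^\top\mm^{p - 1}X_i$, and $2ne^{-L/2} = \frac16$. So each round is lucky with conditional probability at least $\frac12$, and the Azuma--Hoeffding inequality gives the claim.

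(ii) H\"older's inequality in an eigenbasis of $\mm$ gives $\norm{v}_2^2 = g^\top\mm^{p - 1}g \le (g^\top\mm^pg)^{1 - 1/p}\norm{g}_2^{2/p}$. Therefore
\[u^\top\mm u = \frac{g^\top\mm^pg}{\norm{v}_2^2} \ge \Par{\frac{g^\top\mm^pg}{\norm{g}_2^2}}^{1/p} \ge \frac{\norm{\mm}_p}{(600d)^{1/p}} \ge (1 - \gamma)\norm{\mm}_p. \qedhere\]
\end{proof}

Call a round \emph{productive} if it is lucky but not quiet. Both theorems reduce to counting such rounds.

\begin{corollary}\label{cor:reduce}
Suppose that, under \eqref{eq:stable}, no run has more than $N$ productive rounds. Then Algorithm~\ref{alg:budget} with $T = \lceil12N + 18\log\frac2\delta\rceil$ has error at most $19\gamma$ with probability at least $1 - \delta$. It runs in time $O(T \cdot nd\,\eps^{-1}\log n)$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:stable} and~\ref{lem:lucky}(i), with probability at least $1 - \delta$, \eqref{eq:stable} holds and at least $T/3 - N \ge T/4$ rounds are quiet. Apply Lemma~\ref{lem:budget}(ii). A round takes $O(p)$ matrix-vector products of cost $O(nd)$ each, and $p = O(\eps^{-1}\log n)$.
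\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In a productive round, Lemmas~\ref{lem:lucky}(ii) and~\ref{lem:budget}(i) give
\[\Tr\mm_t - \Tr\mm_{t + 1} \ge u_t^\top(\mm_t - \mm_{t + 1})u_t \ge (1 - \gamma)^2\lam - (1 - 3\gamma)\lam \ge \gamma\lam.\]
The trace never increases. By \eqref{eq:start} and Lemma~\ref{lem:budget}(i), it falls by at most $2\gamma\Tr\covar \le 2\gamma d\lam$ in total. So Corollary~\ref{cor:reduce} applies with $N = 2d$.
\end{proof}

\section{Robust sub-Gaussian PCA in nearly-linear time}
\label{sec:fast}

We now count productive rounds using $\phi_t := \norm{\mm_t}_p$ in place of the trace. In a lucky round, no sample has a squared projection much above its expectation. So any deletions that remove much variance along $u_t$ must also reduce $\phi_t$, even though they depend on $u_t$.

\begin{proposition}\label{prop:drop}
Let $K := 100Lp$. In a lucky round,
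\[1 - \frac{u_t^\top\mm_{t + 1}u_t}{u_t^\top\mm_tu_t} \le K\Par{1 - \frac{\phi_{t + 1}}{\phi_t}}.\]
\end{proposition}
\begin{proof}
Write $\mm = \mm_t$, $\mn = \mm_{t + 1}$, and $v = v_t$. Let $\mn = \sum_j\nu_jz_jz_j^\top$ be a spectral decomposition. By Jensen's inequality and $\mm \succeq \mn$,
\[z_j^\top\mm^{p - 1}z_j \ge (z_j^\top\mm z_j)^{p - 1} \ge \nu_j^{p - 1}.\]
Multiplying by $\nu_j$ and summing gives $\inprod{\mm^{p - 1}}{\mn} \ge \Tr\mn^p$, an inequality also used in \cite{JLT20, DKPP23}. Now sum the last condition of \eqref{eq:lucky} over $i \in S_t \setminus S_{t + 1}$ and divide by $n$:
\[v^\top(\mm - \mn)v \le L\inprod{\mm^{p - 1}}{\mm - \mn} \le L\Par{\phi_t^p - \phi_{t + 1}^p}.\]
Divide by $v^\top\mm v \ge \phi_t^p/100$, and use $1 - x^p \le p(1 - x)$ with $x = \phi_{t + 1}/\phi_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta := (1 - 2\gamma)\lam$. In a productive round, Lemma~\ref{lem:lucky}(ii) gives
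\[\frac{u_t^\top\mm_{t + 1}u_t}{u_t^\top\mm_tu_t} \le \frac{(1 - 3\gamma)\lam}{(1 - \gamma)\phi_t} \le \frac{\beta}{\phi_t}.\]
Proposition~\ref{prop:drop} then yields $\phi_t - \beta \le K(\phi_t - \phi_{t + 1})$, that is,
\[\phi_{t + 1} - \beta \le \Par{1 - \frac1K}(\phi_t - \beta).\]
The quantity $\phi_t - \beta$ never increases. It starts below $2d\lam$ by \eqref{eq:start}, and stays at least $\gamma\lam$ by Lemma~\ref{lem:budget}(i). So Corollary~\ref{cor:reduce} applies with $N = K\log(2d/\gamma)$, which is $O(\eps^{-1}\log^3n)$ by \eqref{eq:n}.
\end{proof}

\section{Schatten packing}
\label{sec:packing}

This section is independent of Sections~\ref{sec:budgets} and~\ref{sec:fast}. We assume every $\ma_i$ is nonzero, since otherwise \eqref{eq:packing} is trivial. In Algorithm~\ref{alg:packing}, the symbol $\propto$ means normalization to $\Delta^n$. All $x_{t,i}$ and $s_{t,i}$ are positive, because $x_{t,i} > 0$ puts the range of $\ma_i$ inside that of $\alla(x_t)$.

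\begin{algorithm}[ht]
\caption{$\mathsf{MultiplicativePacking}(\{\ma_i\}_{i \in [n]}, \eps, p)$}\label{alg:packing}
\begin{algorithmic}[1]
\STATE $T \gets \lceil\frac p\eps\log\frac{nd}\eps\rceil$, and $x_{0,i} \propto 1/\Tr\ma_i$
\FOR{$t = 0, \ldots, T$}
\STATE Find $s_t \in \R^n$ with $1 \le s_{t,i}/\inprod{\ma_i}{\alla(x_t)^{p - 1}} \le e^\eps$ for all $i$
\STATE $x_{t + 1,i} \propto x_{t,i}\,s_{t,i}^{-1/(p - 1)}$
\ENDFOR
\RETURN the $x_t$, $0 \le t \le T$, with the smallest $\inprod{x_t}{s_t}$
\end{algorithmic}
\end{algorithm}

As in \cite{JLT20}, we use the Lieb--Thirring inequality \cite{LT76, Ara90}: for $\mr, \mn \succeq 0$ and real $p \ge 1$, $\Tr[(\mr^{1/2}\mn\mr^{1/2})^p] \le \Tr[\mr^p\mn^p]$.

\begin{lemma}\label{lem:reweight}
For $x, r \in \R^n_{\ge 0}$, we have $\norm{\sum_ix_ir_i\ma_i}_p^p \le \sum_ix_ir_i^p\inprod{\ma_i}{\alla(x)^{p - 1}}$.
\end{lemma}
\begin{proof}
Let $\mb$ be the $d \times nd$ matrix with blocks $(x_i\ma_i)^{1/2}$, and let $\mr$ be block diagonal with blocks $r_i\id$. The matrix on the left is $\mb\mr\mb^\top$, which has the same nonzero eigenvalues as $\mr^{1/2}\mb^\top\mb\mr^{1/2}$. Apply the Lieb--Thirring inequality with $\mn = \mb^\top\mb$, and note that $\mn^p = \mb^\top\alla(x)^{p - 1}\mb$.
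\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Put $F_t := \norm{\alla(x_t)}_p$, $F := \min_{0 \le t \le T}F_t$, and $\my_t := (\alla(x_t)/F_t)^{p - 1}$. Then $\norm{\my_t}_q = 1$ for $q = \frac p{p - 1}$. Line 4 multiplies $x_{t,i}$ by a factor $r_i$ for which $\mu := r_i^{p - 1}s_{t,i}$ does not depend on $i$. By Lemma~\ref{lem:reweight}, for every $i$,
\[F_{t + 1}^p \le \mu\sum_jx_{t,j}r_j = \mu \le \Par{\frac{x_{t + 1,i}}{x_{t,i}}}^{p - 1}e^\eps F_t^{p - 1}\inprod{\ma_i}{\my_t}.\]
Multiply these inequalities over $0 \le t < T$, and let $\bar\my := \frac1T\sum_{t < T}\my_t$. The AM--GM inequality gives
\[e^\eps\inprod{\ma_i}{\bar\my} \ge F\Par{\frac{F_T\,x_{0,i}}{F_0\,x_{T,i}}}^{\frac{p - 1}T} \ge F\Par{\frac F{n\Tr\ma_i}}^{\frac{p - 1}T},\]
where we used $x_{T,i} \le 1$ and $F_0 \le \Tr\alla(x_0) = n\,x_{0,i}\Tr\ma_i$. If $\Tr\ma_i \le dF/\eps$, the right side is at least $e^{-\eps}F$. Otherwise $\inprod{\ma_i}{\frac\eps d\id} \ge F$. So $\my := \bar\my + \frac\eps d\id$ satisfies $\inprod{\ma_i}{\my} \ge e^{-2\eps}F$ for all $i$, and $\norm{\my}_q \le 1 + \eps$. H\"older's inequality now gives $\mathrm{OPT} \ge e^{-3\eps}F$. Since $F_t^p \le \inprod{x_t}{s_t} \le e^\eps F_t^p$, the output has value at most $e^\eps F \le e^{4\eps}\,\mathrm{OPT}$.

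For odd $p$, we implement Line 3 by a Gaussian sketch, as in \cite{JLT20}. Discard coordinates on which all $\ma_i$ vanish. For Gaussian $g$, the vector $z = \alla(x_t)^{(p - 1)/2}g$ and all the values $z^\top\ma_iz$ cost $O(p\cdot\nnz)$. Each value is a positive semidefinite quadratic form in $g$ with mean $\inprod{\ma_i}{\alla(x_t)^{p - 1}}$. The average of $m$ independent copies of such a form has relative error at most $2\sqrt{h/m} + 2h/m$, except with probability $2e^{-h}$ \cite[Lemma 1]{LM00}. So $m = O(\eps^{-2}\log\frac{nT}\delta)$ makes all averages in all iterations correct within a factor $e^{\eps/2}$, with probability at least $1 - \delta$. Multiplying them by $e^{\eps/2}$ gives $s_t$.
\end{proof}

\appendix

\section{Concentration}
\label{app:concentration}

We prove Lemma~\ref{lem:stable} by the usual union bound over small subsets, as in \cite{JLT20}. The starting point is the textbook bound for an uncorrupted sample covariance.

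\begin{fact}[{\cite[Theorem 4.6.1 and its proof]{Ver18}}]\label{fact:cov}
Let $Z_1, \ldots, Z_m$ be independent vectors in dimension at most $d$, with mean zero, covariance $\id$, and $\E\exp\inprod{v}{Z_i} \le \exp(\frac c2\norm{v}_2^2)$ for all $v$. For every $h \ge 0$, with probability at least $1 - 2e^{-h}$,
\[\norm{\sum_{i = 1}^m\Par{Z_iZ_i^\top - \id}}_\infty \le O(c)\cdot\Par{\sqrt{m(d + h)} + d + h}.\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The samples before corruption lie in the range of $\covar$ almost surely. Work in that range, and let $Z_1, \ldots, Z_n$ be those samples multiplied by $\covar^{-1/2}$. Put $\eta := \eps\log\eps^{-1}$, so that $\eps \le \eta \le 1$, and $d + \log\frac8\delta = O(\eta^2n)$ by \eqref{eq:n}.

Apply Fact~\ref{fact:cov} to all $n$ vectors with $h = \log\frac8\delta$. Apply it also to each $D \subseteq [n]$ of size $3\eps n$, with $h = \log\frac8\delta + \log\binom n{3\eps n} = O(\eta n)$. By a union bound, with probability at least $1 - \frac\delta2$,
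\[\norm{\frac1n\sum_{i \in [n]}Z_iZ_i^\top - \id}_\infty = O(c\eta), \qquad \frac1n\sum_{i \in D}Z_iZ_i^\top \preceq O(c\eta)\,\id \ \text{ for all such } D.\]
The second bound passes to smaller sets, and hence to $[n] \setminus S$ for every $S$ in \eqref{eq:stable}. Subtracting shows that $\frac1n\sum_{i \in S}Z_iZ_i^\top$ is within $O(c\eta)$ of $\id$ in operator norm. This is at most $\gamma$ when $C_0$ is a large enough multiple of $c$. The samples in $S$ were not replaced, so multiplying by $\covar^{1/2}$ on both sides gives \eqref{eq:stable}.
\end{proof}

\end{document}
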